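\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{note}{Note}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\hY}{\widehat Y}

\title{Optimal Rates and Optimal Training Losses for\\
Networked Information Aggregation with Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the networked information aggregation model of \citet{krr}, each of $D$ learners on a path fits a linear predictor from its own features and its parent's prediction, and every $M$ consecutive learners see all the features. For the squared and logistic losses, the worst case excess error is $\Theta(M^2/D)$ for $D\ge M^2$ \citep{rates}. \citet{pal} showed that on a gaussian instance all sufficiently regular losses produce the same predictors up to scale. This raises two questions: does the rate depend on the loss, and can the network gain by training on a different one?

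We answer both. We bound the error for every convex loss of at most quadratic growth by an explicit one-dimensional functional of its derivative. The bound is tight in both $M$ and $D$ for all Lipschitz regression losses, and for all regression losses with piecewise monotone curvature. For example, the rate for $|\hY-Y|^\nu$ with $1\le\nu\le2$ is $\Theta((M^2/D)^{\nu-1})$. We then determine, for every regression loss in our class, the best rate attainable by any choice of convex training losses. For $|\hY-Y|^\nu$ it is $\Theta((M^2/D)^{\nu/2})$. For the absolute, quantile and hinge losses, training on the target loss can leave constant error at every depth, smoothing achieves $O(M/\sqrt D)$, and no convex training losses achieve a better order.
\end{abstract}

\tableofcontents

\section{Problem Setup}\label{sec:setup}

An instance consists of a label $Y$, features $X_1,\dots,X_d$ with $\E X_j^2\le1$, and a path of $D=Mp$ learners. The path is divided into $p$ \emph{passes} of $M$ consecutive learners. Learner $i$ sees a set $\mathcal X_i$ of features, and each feature is seen at least once per pass. Starting from $\hY_0=0$, learner $i$ outputs
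\begin{equation}\label{eq:program}
\hY_i\in\arg\min\bigl\{L(V):V\in\operatorname{span}(\mathcal X_i\cup\{\hY_{i-1}\})\bigr\},
\qquad L(V)=\E\ell(V,Y).
\end{equation}
A \emph{run} is any sequence of such minimizers. As in \citet{krr}, the benchmark is a linear predictor that uses all the features and has bounded coefficients. The excess error after pass $s$ is
\[
\Err_s=L(\hY_{sM})-\min_{\|w\|_1\le1}L\Bigl(\sum_jw_jX_j\Bigr).
\]
Other bounds on the features and coefficients amount to rescaling the first argument of $\ell$. We write $R_\ell(M,p)$ for the supremum of $\Err_p$ over all instances and runs, and set
\[
\xi=\min\{1,M/p\}=\min\{1,M^2/D\}.
\]

The loss is finite and convex in its first argument. Let $\Gamma_y=\{(z,g):g\in\partial\ell(\cdot,y)(z)\}$ be the graph of its subdifferential. This is a nondecreasing curve, totally ordered by the coordinatewise order, with a vertical segment at each kink. Define
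\[
\omega(\delta)=\sup_y\,\sup\{g'-g:\ (z,g),(z',g')\in\Gamma_y,\ |z'-z|\le\delta\}.
\]
Then $\omega(k\delta)\le k\omega(\delta)$ for integers $k\ge1$. Our only standing assumption on the loss is $\omega(1)<\infty$, which is what we mean by at most quadratic growth. Instances must satisfy $\E|\ell(0,Y)|<\infty$ and $\E(\ell(1,Y)-\ell(0,Y))^2<\infty$, so that linear predictors have finite risk and square integrable subgradients. A \emph{regression loss} is one of the form $\ell(u,y)=\varphi(u-y)$.

For the squared loss, \citet{krr} proved an upper bound of $O(M/\sqrt D)$, and \citet{binary} obtained the same bound for the logistic loss. \citet{pal} proved a lower bound of $\Omega(1/\sqrt p)$ for $p<M$, against a benchmark of coefficient norm $M$, and extended it to a class of differentiable, locally strongly convex losses. \citet{rates} showed that, when the optimal predictor has bounded coefficients, the rate for the squared and logistic losses is $\Theta(\xi)$. To our knowledge, the rate was not known for any other loss.

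\section{Main Results}

\paragraph{The profile of a loss.} An \emph{$m$-step chain} is a sequence $(z_0,g_0)\le\dots\le(z_m,g_m)$ on a single curve $\Gamma_y$, with repetitions allowed. Its \emph{width} is $z_m-z_0$. Define
\begin{equation}\label{eq:profile}
\Psi(M,p)=\sup\ \sum_{j=1}^M(g_j-g_{j-1})\bigl(1-p\,(z_j-z_{j-1})\bigr),
\end{equation}
where the supremum is over all $y$ and all $M$-step chains of width at most $1$. The sum is the rise of the derivative, minus $p$ times the area between the upper and lower staircases through the chain.

\subsection{Training on the Target Loss}

\begin{theorem}[Upper bound]\label{thm:upper}
For every convex loss and all $M,p\ge1$,
\[
R_\ell(M,p)\le1600\,\Psi(M,p).
\]
\end{theorem}

The proof applies unchanged when the path lies in a larger directed acyclic graph and the learners have further parents. If the derivative of $\ell$ is $\beta$-Lipschitz, then $\Psi(M,p)\le\beta\xi$. Thus the two upper bounds of \citet{rates} extend to all smooth convex losses, with no strong convexity.

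\begin{theorem}[Lower bound]\label{thm:lower}
For every regression loss $\varphi(u-y)$, and all $M\ge3$ and $p\ge1$,
\[
R_\ell(M,p)\ge10^{-5}\,\omega(\xi).
\]
If $\varphi$ is Lipschitz, then also
\[
R_\ell(M,p)\ge10^{-5}\,\Psi(M,p).
\]
Each bound holds for every run on an instance with five sample points and $M$ features bounded by $1$, in which the learners see one feature each, in cyclic order.
\end{theorem}

Call $\varphi$ \emph{$k$-piecewise regular} if removing $k-1$ points from $\R$ leaves intervals on each of which $\varphi'$ exists and is convex or concave. The two theorems and the elementary estimates of Lemma~\ref{lem:profile} give the following characterization.

\begin{corollary}[Optimal rates]\label{cor:rates}
Let $\ell(u,y)=\varphi(u-y)$ and $M\ge3$.
\begin{enumerate}[label=(\roman*)]
\item If $\varphi$ is Lipschitz, then $R_\ell(M,p)=\Theta(\Psi(M,p))$, with universal constants.
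\item If $\varphi$ is $k$-piecewise regular, then $R_\ell(M,p)=\Theta(\omega(\xi))$, with constants depending only on $k$.
\item In all cases, $10^{-5}\omega(1/p)\le R_\ell(M,p)\le1600M\omega(1/p)$. In particular, $R_\ell(M,p)\to0$ as $p\to\infty$ if and only if $\varphi$ has a uniformly continuous derivative.
\end{enumerate}
\end{corollary}

\subsection{Training on the Best Loss}

Now let learner $i$ solve \eqref{eq:program} with a convex \emph{training loss} $\ell_i$, while $\Err_p$ is still measured with $\ell$. Training risks are assumed to be finite.

\begin{theorem}[Optimal training loss]\label{thm:training}
Let $r=\sqrt\xi=\min\{1,M/\sqrt D\}$.
\begin{enumerate}[label=(\roman*)]
\item For every convex loss $\ell$, if all learners train on $\tilde\ell(u,y)=\frac1{2r}\int_{-r}^r\ell(u+t,y)\,dt$, then every run on every instance has
\[
\Err_p\le1601\,r\,\omega(r).
\]
\item There is a universal $c>0$ with the following property. Let $\ell$ be any regression loss, or the hinge loss $(\frac12-uy)_+$ with $y\in\{-1,1\}$. For all $M\ge3$ and $p\ge1$, there is an instance on which
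\[
\Err_p\ge c\,r\,\omega(r)
\]
for every choice of convex training losses $\ell_1,\dots,\ell_D$, when each learner returns its minimizer of least second moment.
\end{enumerate}
\end{theorem}

The training losses in (ii) may be chosen with knowledge of the instance. Some rule for ties is necessary, since a constant training loss makes every predictor optimal. The rule is vacuous for strictly convex training losses. Our hinge loss is the usual one, rescaled so that the coefficient bound $2$ becomes $1$.

\subsection{Examples}

For $D\ge M^2$, the results give the following tight orders. The last row uses the Lipschitz loss whose derivative is the Cantor function, with $\nu_0=\log_32$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Target loss & Training on the target & Best training loss\\
\midrule
Smooth non-affine $\varphi$ (squared, Huber, log-cosh) & $M^2/D$ & $M^2/D$\\
$|u-y|^\nu$, $1<\nu<2$ & $(M^2/D)^{\nu-1}$ & $(M^2/D)^{\nu/2}$\\
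Absolute, quantile, $\epsilon$-insensitive, hinge & $1$ & $M/\sqrt D$\\
Cantor & $\min\{1,M(M/D)^{\nu_0}\}$ & $(M^2/D)^{(1+\nu_0)/2}$\\
\bottomrule
\end{tabular}
\end{center}

The middle entries for the hinge and Cantor losses are verified in Section~\ref{sec:hinge} and Note~\ref{note:cantor}. The original rate $M/\sqrt D$ of \citet{krr} is loose for least squares, but it is the optimal rate for the losses in the third row. The last row shows that the depth threshold $M^2$ is not universal. The Cantor loss needs depth of order $M^{1+1/\nu_0}\approx M^{2.58}$ to reach a small constant error, whereas $|u-y|^{1+\nu_0}$, whose modulus $\omega$ has the same order on $[0,1]$, needs only $M^2$. Hence $\omega$ alone does not determine the rate.

\begin{note}[Scope]
If $\varphi$ is neither Lipschitz nor piecewise regular, Corollary~\ref{cor:rates} determines the dependence on $p$ but may leave a factor of $M$. Among classification losses, we prove lower bounds only for the hinge loss. However, suppose that an instance may supply a base score $o$, so that the loss becomes $\ell(o+u,y)$. This changes neither $\omega$ nor $\Psi$, and fixing $y$ gives a regression loss. The lower bounds for regression losses then carry over to general convex losses.
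\end{note}

\section{Overall proof technique}

\begin{enumerate}[leftmargin=*,itemsep=0.5em]
\item At each sample point, the successive predictions and subgradients trace a walk on $\Gamma_Y$. Each step has a cost, equal to an area between the curve and a staircase, and the expected cost is the decrease in risk. Following the orthogonality argument of \citet{krr}, we show that a large excess error forces the subgradient to oscillate in every pass. Lemma~\ref{lem:local} confines the relevant oscillation to a short arc around the benchmark.

\item Going up the curve and going down it can have very different costs. Lemma~\ref{lem:walk} cuts the walk into round trips, in the manner of rainflow counting in fatigue analysis \citep{rainflow}. The profile $\Psi$ measures how much a round trip can oscillate for a given cost. The halving induction of \citet{rates} then gives Theorem~\ref{thm:upper}.

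\item For Theorem~\ref{thm:lower}, we make the network repeat a prescribed round trip. That coordinate descent can stall at a kink is classical \citep[see][]{tseng}. Here we need a quantitative version for an arbitrary loss, and the learners can also rescale their parent's prediction. We control the rescaling with an \emph{anchor}: a pair of sample points on which the features are almost zero but the prediction is large. As in \citet{pal}, ratios of coordinates let us avoid tracking the individual scale factors.

\item Theorem~\ref{thm:training}(i) combines Theorem~\ref{thm:upper} with the usual smoothing trade-off \citep{nesterov}. For (ii), we use Pal's observation, based on \citet{liduan}, that on gaussian data the loss affects only the scale of each prediction. We apply it to a variant of the circle instance of \citet{rates}. An arbitrary training loss can reset the prediction to zero, so we replace the circle by a thin triangle, which is hard from every starting position.
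\end{enumerate}

Upper bounds in terms of a modulus of smoothness are known for greedy algorithms with a similar two-dimensional update \citep{temlyakov}. Those algorithms select a nearly best feature at every step, whereas here the order is adversarial.

\section{Upper Bound for a Convex Loss}\label{sec:upper}

The lemmas in this section are proved in Appendix~\ref{app:upper}.

\subsection{Properties of the profile}

For real $q,h>0$, the \emph{value} of a chain is the sum in \eqref{eq:profile} with $q$ in place of $p$. Let $\Psi(m,q,h)$ be the supremum of the value over $m$-step chains of width at most $h$, so that $\Psi(M,p)=\Psi(M,p,1)$. It is nonnegative, nondecreasing in $m$ and $h$, and nonincreasing in $q$.

\begin{lemma}[Profile estimates]\label{lem:profile}
Let $k,m,M,p$ be positive integers.
\begin{enumerate}[label=(\alph*)]
\item $\Psi(m,q/k,h)\le\Psi(km,q,h)\le k\Psi(m,q,h)$.
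\item $\Psi(m,q/k,kh)\le2k\Psi(m,q,h)$.
\item $\frac14\omega(\xi)\le\Psi(M,p)\le\min\{\omega(1),M\omega(1/p)\}$. In particular, $\omega(1)\le4p\Psi(M,p)$.
\item For a $k$-piecewise regular regression loss, $\Psi(M,p)\le2k\omega(\xi)$.
\end{enumerate}
\end{lemma}

\subsection{Walks on the subdifferential}

The \emph{cost} of a step from $P=(z,g)$ to $P'=(z',g')$ on $\Gamma_y$ is the Bregman divergence
\begin{equation}\label{eq:cost}
B(P,P')=\ell(z,y)-\ell(z',y)-g'(z-z')=\int_{\min(g,g')}^{\max(g,g')}|\zeta(v)-z|\,dv.
\end{equation}
Here $\zeta(v)$ is the abscissa of the curve at height $v$, which is unique for all but countably many $v$. The integral formula gives three facts.
\begin{enumerate}[label=(B\arabic*)]
\item A step contained in another step of the same direction costs no more than that step.
\item Inserting an intermediate point into a step does not increase the total cost.
\item $B(P,P')+B(P',P)=(z'-z)(g'-g)$.
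\end{enumerate}

\begin{lemma}[Oscillation of a walk]\label{lem:walk}
Let $P_0,\dots,P_{nM}$ lie on an arc of $\Gamma_y$ of width at most $h$. Let $\osc_s$ be the difference between the largest and smallest heights among $P_{(s-1)M},\dots,P_{sM}$. For every $q>0$,
\[
\sum_{s=1}^n\osc_s\le2q\sum_{i=1}^{nM}B(P_{i-1},P_i)+14n\Psi(M,q,h)+\omega(h).
\]
\end{lemma}

\subsection{From oscillation to error}

\begin{lemma}[Orthogonality]\label{lem:orth}
For each $i\ge1$ there is a square integrable $G_i$ such that $P_i=(\hY_i,G_i)\in\Gamma_Y$ almost surely, and $\E G_iV=0$ for every $V$ in learner $i$'s span.
\end{lemma}

Let $G_0$ be any measurable subgradient at $\hY_0=0$, and put $P_0=(0,G_0)$. Since $G_i$ is orthogonal to both $\hY_i$ and $\hY_{i-1}$,
\begin{equation}\label{eq:drop}
\E B(P_{i-1},P_i)=L(\hY_{i-1})-L(\hY_i).
\end{equation}
Let $f=\sum_jw_jX_j$ be an optimal benchmark. For each feature $j$, consider the random arc
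\[
\{(z,g)\in\Gamma_Y:|z-f|\le2|X_j|\}.
\]
Clamp the walk to this arc by replacing each point outside it with the nearer endpoint. By (B1), no step becomes more costly. Write $\osc_s^j$ for the oscillation of the clamped walk in pass $s$.

\begin{lemma}[Localization]\label{lem:local}
For every pass $s$,
\[
\Err_s\le\sum_j|w_j|\,\E\bigl[|X_j|\osc^j_s\bigr].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $n$ with $2n\le p$, a feature $j$, and a sample point at which $X_j\ne0$. Put $k=\lceil4|X_j|\rceil$. Apply Lemma~\ref{lem:walk} to the clamped walk in passes $n+1,\dots,2n$, with $h=k$ and $q=n/(2k)$. Lemma~\ref{lem:profile} gives
\[
\Psi(M,q,k)\le4k\Psi(M,n),\qquad \omega(k)\le4kn\Psi(M,n).
\]
Therefore
\[
\sum_{s=n+1}^{2n}\osc_s^j\le\frac nk\sum_{i=nM+1}^{2nM}B(P_{i-1},P_i)+60kn\Psi(M,n).
\]
Multiply by $|w_j||X_j|$, take expectations and sum over $j$. We have $|X_j|/k\le1/4$ and $\E[k|X_j|]\le5$. Since $\Err_s$ is nonincreasing, Lemma~\ref{lem:local} and \eqref{eq:drop} give
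\[
n\Err_{2n}\le\frac n4(\Err_n-\Err_{2n})+300n\Psi(M,n),
\]
that is, $\Err_{2n}\le\frac15\Err_n+240\Psi(M,n)$.

Lemma~\ref{lem:local} and $\osc^j_1\le k\omega(1)$ also give $\Err_1\le5\omega(1)\le20\Psi(M,1)$. As $\Psi(M,n)\le2\Psi(M,2n)$, induction yields $\Err_n\le800\Psi(M,n)$ for every power of two $n\le p$. For the largest such $n$,
\[
\Err_p\le\Err_n\le1600\Psi(M,2n)\le1600\Psi(M,p).\qedhere
\]
\end{proof}

\section{Lower Bound for a Regression Loss}\label{sec:lower}

Let $\ell(u,y)=\varphi(u-y)$. We may assume that $\varphi$ is not affine, as otherwise $\omega$ and $\Psi$ vanish. Call a height $v$ \emph{simple} if $\varphi(t)-vt$ has a unique minimizer $\zeta(v)$. All but countably many heights in the range of $\partial\varphi$ are simple.

\begin{lemma}[Staircase instance]\label{lem:stair}
Let $n\ge1$, $2n+1\le M$ and $0<\delta\le1/50$. Let $v_0<\dots<v_n$ be simple heights with $\zeta(v_n)-\zeta(v_0)\le\delta/2$, and put $\varepsilon=v_n-v_0$. Suppose that one of the following holds.
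\begin{enumerate}[label=(\Alph*)]
\item The heights are equally spaced, and $\delta\le n/(120p)$.
\item $\varphi$ is Lipschitz, and $p\sum_{j=1}^n(v_j-v_{j-1})(\zeta(v_j)-\zeta(v_{j-1}))\le\varepsilon/100$.
\end{enumerate}
Then there is an instance of the form described in Theorem~\ref{thm:lower} on which runs exist and every run has $\Err_p\ge\varepsilon/16$.
\end{lemma}

We prove the lemma in Sections~\ref{sec:instance}--\ref{sec:progress}.

\subsection{The instance}\label{sec:instance}

\paragraph{The anchor.} Let $\psi(t)=\frac12(\varphi(t)+\varphi(-t))-\varphi(0)$. This function is even, convex and unbounded, and $\psi(0)=0$. Set $\eta=1/2$ in case (A) and $\eta=1/(8p)$ in case (B). There are arbitrarily large $K$ with
\[
\psi(\eta K)\ge\tfrac{2\eta}5\,\psi(K).
\]
In case (A), failure would mean $\psi(2K)>5\psi(K)$ for all large $K$, which contradicts $\psi(K)=O(K^2)$. In case (B), the claim holds because $\psi(t)/t$ has a finite positive limit. Fix such a $K$ with $\mu=\varepsilon/(4\psi(K))\le1$, and let $A(a)=\mu\psi(K(a-1))$. Then $A\ge0$, and by convexity
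\begin{equation}\label{eq:anchor}
A(1)=0,\qquad A(0)=\frac\varepsilon4,\qquad A(a)\ge\frac\varepsilon{10}|a-1|\quad\text{when }|a-1|\ge\eta.
\end{equation}

\paragraph{The distribution.} Let $\lambda_1,\dots,\lambda_M$ be the sequence
\[
\underbrace{v_0,\dots,v_0}_{M-2n+1\ \ge\ 2},\ v_1,\dots,v_{n-1},v_n,v_{n-1},\dots,v_1.
\]
Extend it periodically, and set $g_i=\lambda_i-v_0\in[0,\varepsilon]$. Put $t_*=\zeta(v_0)-\delta/2$. The $j$-th learner of each pass sees the feature $X_j$ in the following table.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Probability & $1/3$ & $1/3$ & $\mu/6$ & $\mu/6$ & $(1-\mu)/3$\\
\midrule
$Y$ & $-t_*$ & $-T$ & $K$ & $-K$ & $0$\\
$X_j$ & $1$ & $-\lambda_j/\gamma$ & $\tau K\mathbf 1\{j=2\}$ & $-\tau K\mathbf 1\{j=2\}$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

We take a limit in the parameters $\tau,T,\gamma$. Let $\varphi'$ denote the right derivative, and let $\Lambda=\sup|\varphi'|\in(0,\infty]$. Let $\tau\downarrow0$, and let $T$ tend to $+\infty$ or $-\infty$ so that $|\varphi'(T)|\to\Lambda$. Take $\gamma=\lim\varphi'(T)$ if $\Lambda<\infty$, and $\gamma=\varphi'(T)$ otherwise. Eventually all features are bounded by $1$. Moreover,
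\begin{equation}\label{eq:linear}
\varphi(T-x/\gamma)-\varphi(T)\to-x\qquad\text{for every }x.
\end{equation}
If $\Lambda<\infty$, this follows from the convergence of $\varphi'$. If $\Lambda=\infty$, the two sides differ by at most $\omega(1)|x|/|\gamma|$ once $|x|\le|\gamma|$.

\paragraph{Coordinates.} The values of a linear predictor on the five points can be written uniquely as
\[
z,\qquad-(s+v_0z)/\gamma,\qquad Ka,\qquad-Ka,\qquad0.
\]
We identify the predictor with $(z,s,a)$, so that $X_j=(1,g_j,\tau\mathbf 1\{j=2\})$. After a constant is subtracted, \eqref{eq:linear} shows that $3L$ converges pointwise to
\[
J(z,s,a)=F(z)-s+A(a),
\]
where $F(z)$ is $\varphi(t_*+z)-v_0z$ minus its minimum. The convergence is locally uniform because the functions are convex \citep[Theorem 10.8]{rockafellar}. We have $F\ge0$ and $F(\delta/2)=0$. Further, $F(z)-g_iz$ has the unique minimizer
\begin{equation}\label{eq:zi}
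z_i=\zeta(\lambda_i)-t_*\in[\delta/2,\delta].
\end{equation}

\subsection{Vertex transformations in the limit}\label{sec:limit}

Learner 1 outputs, in the limit, the nonzero vector $(\delta/2,0,0)$. For every $\tau>0$, a nonzero multiple of $X_1$ and the feature $X_2$ span the plane $s=0$. So learner 2 has full access to the anchor coordinate, however small $\tau$ is. Its output tends to a point $f_2=(\delta/2,0,a_2)$ with $A(a_2)=0$, and $J(f_2)=0$.

For $i\ge3$, suppose that $f_{i-1}=(z_{i-1},s_{i-1},a_{i-1})$ has $a_{i-1}>0$. Together with the limiting feature $(1,g_i,0)$, it spans the plane
\[
s=g_iz+\rho_ia,\qquad\text{where }\rho_i=\frac{s_{i-1}-g_iz_{i-1}}{a_{i-1}}.
\]
On this plane the objective separates:
\begin{equation}\label{eq:separate}
J=\bigl[F(z)-g_iz\bigr]+\bigl[A(a)-\rho_ia\bigr].
\end{equation}
The same description holds for $i=2$, with $\rho_2=0$. A \emph{limit run} is a sequence $f_2,f_3,\dots$ of minimizers of \eqref{eq:separate}. The first coordinate of $f_i$ is given by \eqref{eq:zi}. If $|\rho_i|<\varepsilon/10$, then by \eqref{eq:anchor} the minimizers form a nonempty compact set and satisfy $|a_i-1|<\eta$. Also,
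\begin{equation}\label{eq:rho}
\rho_i=\rho_{i-1}-(g_i-g_{i-1})\,z_{i-1}/a_{i-1}.
\end{equation}

Write $f_i=\alpha_i(1,g_i,0)+\beta_if_{i-1}$. The vector $(g_{i-1},-1,\rho_{i-1})$ is a subgradient of $J$ at $f_{i-1}$, and it is orthogonal to $f_{i-1}$. Hence
\begin{equation}\label{eq:step}
0\le J(f_{i-1})-J(f_i)\le\alpha_i(g_i-g_{i-1}),
\qquad
\alpha_i=a_i\Bigl(\frac{z_i}{a_i}-\frac{z_{i-1}}{a_{i-1}}\Bigr).
\end{equation}

\subsection{Controlling the progress}\label{sec:progress}

\begin{lemma}[Invariants]\label{lem:invariants}
In every limit run, $|\rho_i|<\varepsilon/10$ and $-\varepsilon/20\le J(f_i)\le0$ for $2\le i\le Mp$.
\end{lemma}

\begin{proof}
Suppose that the bound on $\rho$ holds up to index $i$, as it does for $i=2$. Then $a_2,\dots,a_i$ lie in $(1-\eta,1+\eta)\subseteq(\frac12,\frac32)$. By \eqref{eq:step}, $J$ decreases only at steps where $g$ changes. These steps form at most $2p$ monotone sweeps of consecutive learners.

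In case (A), \eqref{eq:step} shows that the nonzero $\alpha_l$ in one sweep share a sign. The sum of $|\alpha_l|/a_l$ therefore telescopes, and it is at most $2\delta$ because $0\le z_l/a_l\le2\delta$. A sweep thus lowers $J$ by at most $\frac\varepsilon n\cdot\frac32\cdot2\delta$. The total decrease is at most $6p\varepsilon\delta/n\le\varepsilon/20$.

In case (B), $|a_l/a_{l-1}-1|\le4\eta$ gives $|\alpha_l|\le|z_l-z_{l-1}|+4\eta\delta$. The total decrease is at most
\[
2p\Bigl(\frac\varepsilon{100p}+4\eta\delta\varepsilon\Bigr)\le\frac\varepsilon{25}.
\]
So $-\varepsilon/20\le J(f_i)\le0$ in both cases.

At $f_i$, the first bracket in \eqref{eq:separate} lies in $[-\delta\varepsilon,0]$. The second bracket therefore lies in $[-\varepsilon/20,\delta\varepsilon]$. It is also at least $-\rho_ia_i$, since $A\ge0$, and at most $-\rho_i$, by comparison with $a=1$. It follows that $-2\delta\varepsilon\le\rho_i\le\varepsilon/20$. Now \eqref{eq:rho} gives $|\rho_{i+1}|\le\varepsilon/20+2\delta\varepsilon<\varepsilon/10$.
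\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stair}]
Let $j$ be the position with $\lambda_j=v_n$. The predictor $\frac\delta2X_1+\frac12(X_j-X_1)$ has coefficient norm at most $1$. Its coordinates are $(\delta/2,\varepsilon/2,0)$, where $J=-\varepsilon/4$. By Lemma~\ref{lem:invariants}, every limit run ends with $J$ at least $\varepsilon/5$ above this value.

To pass from the limit to an actual instance, we use the following fact. Suppose that finite convex functions on a Euclidean space converge pointwise to a finite function with a nonempty compact set of minimizers. Then they eventually have minimizers, these stay bounded, and all their limit points minimize the limit function. To see this, take a ball whose interior contains the limiting minimizers. By uniform convergence on the ball, the values on its boundary eventually exceed the value at one interior point. Convexity then places all minimizers inside the ball.

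Take any sequence of the instances above approaching the limit, and any choices of minimizers on them. Apply the fact to learner 1 on the line through $X_1$, to learner 2 on the plane $s=0$, and to each later learner in the coefficients $(\alpha,\beta)$. Lemma~\ref{lem:invariants} supplies compactness at each step. By induction, along a subsequence, all $Mp$ learners have minimizers and their outputs converge to a limit run. Along this subsequence, $\liminf\Err_p\ge\varepsilon/15$. Hence, on every instance close enough to the limit, no learner can lack a minimizer and no run can have $\Err_p<\varepsilon/16$.
\end{proof}

\subsection{Choosing the staircase}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first bound, let $n=\lfloor(M-1)/2\rfloor\ge M/4$, $\delta=\xi/500$ and $\varepsilon=\omega(\delta/2)/2$. Some arc of the graph of $\partial\varphi$ has width at most $\delta/2$ and rises by more than $\varepsilon$. Place $n+1$ equally spaced heights spanning $\varepsilon$ strictly inside its range, and shift them slightly so that all are simple. Case (A) of Lemma~\ref{lem:stair} gives
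\[
\Err_p\ge\varepsilon/16\ge\omega(\xi)/32000.
\]

For the second bound, let $m=\lfloor(M+1)/4\rfloor\ge M/6$. Lemma~\ref{lem:profile} gives
\[
0<\Psi(M,p)\le1200\,\Psi(m,100p,1/100).
\]
Choose an $m$-step chain of width at most $1/100$ whose value at $q=100p$ exceeds $\Psi(M,p)/2400$. In each step with positive rise, choose two simple heights just inside its two end heights. The resulting chain has $n\le2m-1$ steps, so $2n+1\le M$.

Each new step inside an old step has no larger area than that step. As the new heights approach the old ones, the remaining steps have area tending to zero, and the total rise converges to the old rise. We can therefore keep the value above $\Psi(M,p)/2400$. The value is positive, which gives condition (B), and it is at most $\varepsilon$. Lemma~\ref{lem:stair} with $\delta=1/50$ gives $\Err_p\ge\Psi(M,p)/38400$.
\end{proof}

\begin{note}[The Cantor loss]\label{note:cantor}
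Let $\varphi'$ be the Cantor function, extended by constants. Then $\omega(\delta)=\Theta(\delta^{\nu_0})$ for $\delta\le1$, so $\Psi(M,p)=O(\min\{1,Mp^{-\nu_0}\})$. Conversely, take the least $l$ with $3^{-l}\le1/(2p)$. Use the chain through the endpoints of the first $\min\{\lceil M/2\rceil,2^l\}$ intervals at stage $l$ of the Cantor construction. Each interval contributes at least $2^{-l-1}$ to the value, and each gap contributes zero. This gives the matching lower bound.
\end{note}

\section{Changing the Training Loss}\label{sec:training}

\subsection{Smoothing}

\begin{proof}[Proof of Theorem~\ref{thm:training}(i)]
Let $g$ be a subgradient of $\ell(\cdot,y)$ at $u$. For $|t|\le r$,
\[
0\le\ell(u+t,y)-\ell(u,y)-gt\le r\omega(r).
\]
Averaging over $t$ gives $0\le\tilde\ell-\ell\le r\omega(r)$. The derivative of $\tilde\ell$ is $(\ell(u+r,y)-\ell(u-r,y))/(2r)$, which is Lipschitz with constant $\omega(2r)/(2r)\le\omega(r)/r$. By Lemma~\ref{lem:profile}(c), the profile of $\tilde\ell$ is at most $\xi\omega(r)/r=r\omega(r)$. Theorem~\ref{thm:upper} bounds the excess $\tilde\ell$-error by $1600\,r\omega(r)$, and returning to $\ell$ adds at most $r\omega(r)$.
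\end{proof}

\subsection{A gaussian instance for all training losses}

Let $Z=(Z_1,Z_2,Z_3)$ be standard gaussian, and identify $v\in\R^3$ with $\langle v,Z\rangle$. Put $h=r/1000$ and consider the triangle with vertices
\[
V_0=(\tfrac12,0,0),\qquad V_1=(\tfrac12,h,\tfrac h8),\qquad V_2=(\tfrac12,2h,\tfrac{3h}8).
\]
Divide each side into $\lfloor M/3\rfloor$ or $\lceil M/3\rceil$ equal parts, with $M$ parts in total. The features are the $M$ division points, including the vertices. The learners see them in cyclic order around the triangle, and we write $x_i$ for the feature of learner $i$. Since $\lfloor M/3\rfloor\ge M/5$,
\begin{equation}\label{eq:triangle}
\|x_i-e_1/2\|\le2.04h,\qquad\|x_i-x_{i-1}\|\le11h/M.
\end{equation}
We have $V_0-2V_1+V_2=he_3/8$. So, with $\kappa=h/128$, the predictor $\kappa Z_3$ has coefficient norm at most $1/4$.

\begin{lemma}[Correlation bound]\label{lem:gauss}
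Let $Y$ be any function of $Z_3$. For any convex training losses, with ties broken by least second moment, each of $\hY_1,\dots,\hY_D$ is zero or a centered gaussian whose correlation with $Z_3$ lies in $[-\frac13,\frac13]$. If every learner also sees the constant feature $1$, the same holds for each $\hY_i-\E\hY_i$.
\end{lemma}

The proof is in Appendix~\ref{app:training}. We now deduce Theorem~\ref{thm:training}(ii).

\subsection{Regression losses}

Let $\sigma=\kappa/2$. Choose an arc of the graph of $\partial\varphi$ that has width at most $\sigma$ and rises by at least $\omega(\sigma)/2$. Let $t_0$ be the midpoint of its abscissas. The function
\[
\Delta(x)=\varphi(t_0+x)+\varphi(t_0-x)-2\varphi(t_0)=\int_0^x\bigl(\varphi'(t_0+t)-\varphi'(t_0-t)\bigr)\,dt
\]
is nonnegative and nondecreasing for $x\ge0$. Integrating over $[\sigma/2,\sigma]$ gives $\Delta(\sigma)\ge\sigma\omega(\sigma)/4$.

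Set $Y=\kappa Z_3-t_0$, with no constant feature. The benchmark $\kappa Z_3$ has risk $\varphi(t_0)$. By Jensen's inequality, it is optimal among all linear predictors. By Lemma~\ref{lem:gauss}, $U=\hY_D-\kappa Z_3$ is a centered gaussian with variance at least $\frac89\kappa^2\ge\sigma^2$. Thus $|U|\ge\sigma$ with probability at least $0.3$, and
\[
\Err_p=\tfrac12\E\Delta(|U|)\ge0.15\,\Delta(\sigma)\ge\frac{\sigma\omega(\sigma)}{30}.
\]
Since $\sigma=r/256000$ and $\omega(\sigma)\ge\omega(r)/256000$, this proves Theorem~\ref{thm:training}(ii) for regression losses.

\subsection{Hinge loss}\label{sec:hinge}

Here $\omega\equiv1$. Give every learner the constant feature. Let $Y=\sgn(Z_3+c_0)$, where $c_0\in(0,1)$ is chosen so that $\mathbb P(Y=-1)=1/3$. The benchmark $\frac12+\kappa(Z_3+c_0)$ has coefficient norm at most $1$. It has no loss when $Y=1$, so its risk is
\begin{equation}\label{eq:hingebench}
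\E\bigl[(1-\kappa|Z_3+c_0|)_+\mathbf 1\{Y=-1\}\bigr]\le\tfrac13-\kappa\,\mathbb P(Z_3\le-2).
\end{equation}

We show that a weakly correlated predictor cannot improve on the constant $\frac12$, whose risk is $\frac13$. This is a case of the degeneracy of support vector machines studied by \citet{rifkin}. Consider
\[
V=b+b'\bigl(\varrho Z_3+\sqrt{1-\varrho^2}\,N\bigr),\qquad|\varrho|\le\tfrac13,
\]
where $N$ is a standard gaussian independent of $Z_3$. Let $m_0=\E[Z_3\mathbf 1\{Y=1\}]\in(0,1/\sqrt{2\pi}]$, and put
\[
\theta=\frac92m_0\sqrt{\frac\pi2}\,\frac{\varrho}{\sqrt{1-\varrho^2}},\qquad\text{so that}\qquad|\theta|\le\frac9{4\sqrt8}<1.
\]
Define $W=1$ when $Y=-1$, and $W=(1-\theta\sgn N)/2$ when $Y=1$. Then $0\le W\le1$, and
\[
\E W=\tfrac23,\qquad\E WY=0,\qquad\E WYZ_3=\tfrac32m_0,\qquad\E WYN=-\tfrac\theta3\sqrt{2/\pi}.
\]
The choice of $\theta$ makes $\E WYV=0$. Hence
\begin{equation}\label{eq:hingedual}
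\E(\tfrac12-YV)_+\ge\E W(\tfrac12-YV)=\tfrac13.
\end{equation}
By Lemma~\ref{lem:gauss}, $\hY_D$ has the form of $V$. So \eqref{eq:hingebench} gives $\Err_p\ge\kappa\,\mathbb P(Z_3\le-2)$, which completes the proof of Theorem~\ref{thm:training}.\qed

\paragraph{Training on the hinge loss itself.} Since $0<W<1$ when $Y=1$, equality in \eqref{eq:hingedual} forces $V\equiv\frac12$. Build the instance with $r=1$, regardless of $p$. By \eqref{eq:triangle}, each $x_i$ has correlation less than $1/3$ in absolute value with $Z_3$. A learner whose parent predicts a constant therefore has the unique minimizer $\frac12$. The error stays at a positive universal constant at every depth.

\appendix

\section{Omitted Proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:profile}}

Inserting a point into a chain never lowers its value. Cutting a chain at one of its points splits the value additively.

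(a) Divide each step into $k$ steps of equal width. The new value at $q$ equals the old value at $q/k$, which gives the first inequality. For the second, cut a $km$-step chain into $k$ chains of $m$ steps.

(b) By (a), it suffices to bound $\Psi(km,q,kh)$. Cut the chain after every $m$ steps. Then insert and cut at up to $k-1$ further points, whose abscissas are spaced $h$ apart. This leaves at most $2k$ chains, each with at most $m$ steps and width at most $h$.

(c) Divide an arc of width at most $\xi/2$ into $M$ steps of equal width. Each step has width at most $1/(2p)$, so the value is at least half the rise. Hence $\Psi(M,p)\ge\omega(\xi/2)/2\ge\omega(\xi)/4$. For the upper bounds, the total rise is at most $\omega(1)$, and only steps of width less than $1/p$ contribute positively. Finally, $\omega(1)\le p\omega(1/p)\le p\omega(\xi)$.

(d) The steps that contribute positively have total width at most $\xi$. Their vertical parts at the $k-1$ exceptional points rise by at most $(k-1)\omega(0)$ in total. In an interval where $\varphi'$ is concave, slide the remaining parts of these steps to the left until they are adjacent. Where $\varphi'$ is convex, slide them to the right. This does not decrease their total rise, which is therefore at most $\omega(\xi)$ in each of the $k$ intervals.\qed

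\subsection{Proof of Lemma~\ref{lem:walk}}

\paragraph{Making the walk piecewise monotone.} Consider a walk $Q_0,\dots,Q_l$ with $Q_0\le Q_l$, and set
\[
Q'_t=\min\bigl\{Q_l,\max_{t'\le t}Q_{t'}\bigr\}.
\]
This is a monotone walk with the same endpoints and the same number of steps. Whenever $Q'_{t-1}\ne Q'_t$, we have $Q_{t-1}\le Q'_{t-1}\le Q'_t\le Q_t$. By (B1), the cost has not increased. The case $Q_0\ge Q_l$ is symmetric.

Split each pass at its highest and lowest points, and apply this replacement to the three pieces. We obtain a walk of $nM$ steps and no greater cost, made of at most $3n$ monotone segments. The total variation of its height is at least $\sum_s\osc_s$.

\paragraph{Removing round trips.} While at least two segments remain, consider the first two. If their concatenation is monotone, merge them. Otherwise they run in opposite directions from a common turning point, so one covers the other. Insert a point in the longer one so that the shorter segment and the adjacent part of the longer form a round trip, and remove that round trip. By (B2), the insertion does not increase the cost.

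Each operation reduces the number of segments by one and adds at most one step. We end with at most $3n$ round trips, having at most $nM+3n$ steps in total, and one monotone segment. The variation of that segment is at most $\omega(h)$.

\paragraph{Bounding a round trip.} The points of a round trip with $l$ steps form a chain with at most $l$ steps. Refine both legs to this chain. By (B2) and (B3), the cost of the round trip is at least $\sum_j(z_j-z_{j-1})(g_j-g_{j-1})$, while its variation is $2\sum_j(g_j-g_{j-1})$. So its variation minus $2q$ times its cost is at most
\[
2\Psi(l,q,h)\le2(l/M+1)\Psi(M,q,h),
\]
by Lemma~\ref{lem:profile}(a). The sum of these bounds is at most $2(n+3n/M+3n)\Psi(M,q,h)\le14n\Psi(M,q,h)$.\qed

\subsection{Proof of Lemma~\ref{lem:orth}}

Every subgradient of $\ell(\cdot,Y)$ at $u$ has absolute value at most $|\ell(1,Y)-\ell(0,Y)|+(|u|+2)\omega(1)$. The measurable subgradients at $\hY_i$ therefore form a nonempty, closed, bounded and convex subset of $L^2$, which is weakly compact. Its orthogonal projection onto learner $i$'s finite-dimensional span is compact and convex.

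For $V$ in the span, $\E GV$ is maximized by taking $G$ to be the right derivative where $V\ge0$ and the left derivative elsewhere. By dominated convergence, this maximum is the directional derivative of $L$ at $\hY_i$ along $V$, which is nonnegative. The projected set thus has a nonnegative support function, so it contains $0$.\qed

\subsection{Proof of Lemma~\ref{lem:local}}

Let $P^*$ be a point of $\Gamma_Y$ with abscissa $f$, and let $b_i=\E B(P^*,P_i)\ge0$. Since $\E G_i\hY_i=0$, the definition of $B$ gives
\begin{equation}\label{eq:identity}
L(\hY_i)-L(f)+b_i=-\E G_if.
\end{equation}
Let $G_i^j$ be the height of $P_i$ after clamping to the arc of feature $j$. Every height $v$ strictly between $G_i^j$ and $G_i$ has $|\zeta(v)-f|\ge2|X_j|$. So \eqref{eq:cost} gives
\[
\E\bigl[|X_j|\,|G_i-G_i^j|\bigr]\le b_i/2.
\]

Choose $i\in\{(s-1)M,\dots,sM\}$ with the largest $b_i$. For each $j$, some learner $l$ in pass $s$ sees $X_j$, and hence $\E G_lX_j=0$. Therefore
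\[
|\E G_iX_j|=|\E(G_i-G_l)X_j|\le\E\bigl[|X_j|\osc_s^j\bigr]+\frac{b_i+b_l}2\le\E\bigl[|X_j|\osc_s^j\bigr]+b_i.
\]
Multiply by $|w_j|$, sum over $j$, and substitute into \eqref{eq:identity}. Since $\|w\|_1\le1$, the term $b_i$ on the left absorbs the terms $|w_j|b_i$ on the right. The lemma follows from $L(\hY_{sM})\le L(\hY_i)$.\qed

\section{Omitted Proofs for Section~\ref{sec:training}}\label{app:training}

\subsection{Proof of Lemma~\ref{lem:gauss}}

Let $S_i\subseteq\R^3$ be the span of $x_i$ and the centered part of $\hY_{i-1}$. Let $u_i$ be the orthogonal projection of $e_3$ onto $S_i$, and put $C_i=\|u_i\|^2$.

\paragraph{The direction does not depend on the loss.} This is the conditioning argument of \citet{liduan} and \citet{pal}. Write the centered part of a feasible predictor as $tu_i+v$, with $v\in S_i$ orthogonal to $u_i$. Then $\langle v,e_3\rangle=\langle v,u_i\rangle=0$. So $\langle v,Z\rangle$ is centered and independent of the pair $(\langle u_i,Z\rangle,Y)$.

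By Jensen's inequality, deleting $v$ does not increase the training risk. If $v\ne0$, it strictly decreases the second moment. The centered part of $\hY_i$ is therefore a multiple of $u_i$. If it is nonzero, its squared correlation with $Z_3$ is $C_i$. It remains to show that $C_i\le1/9$.

\paragraph{After a reset.} Suppose that the centered part of $\hY_{i-1}$ is zero, as it is for $i=1$. Then $S_i=\R x_i$, and \eqref{eq:triangle} gives $C_i\le17h^2$. If the centered part of $\hY_i$ is nonzero, then $S_{i+1}$ is spanned by $x_i$ and $x_{i+1}$.

This plane contains the unit direction $\mathbf d$ of a side of the triangle. The three sides have slopes $1/8$, $1/4$ and $3/16$ in the $(e_2,e_3)$ plane, so $1/65\le\mathbf d_3^2\le1/17$. By \eqref{eq:triangle}, a unit vector of $S_{i+1}$ orthogonal to $\mathbf d$ has third coordinate at most $4.08h$ in absolute value. Hence
\[
1/65\le C_{i+1}\le1/17+17h^2<0.06.
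\]

\paragraph{Until the next reset.} Suppose that $C_{i-1}\ge1/65$ and that the centered part of $\hY_{i-1}$ is nonzero. Then $S_i$ is spanned by $u_{i-1}$ and $x_i$. The distance from $e_1/2$ to the line $\R u_{i-1}$ is at least $\frac12\sqrt{C_{i-1}}$, so
\[
\operatorname{dist}(x_i,\R u_{i-1})\ge\frac1{2\sqrt{65}}-2.04h>\frac1{20}.
\]
The residual $e_3-u_{i-1}$ has norm at most $1$ and is orthogonal to both $u_{i-1}$ and $x_{i-1}$. Therefore
\[
0\le C_i-C_{i-1}=\frac{\langle e_3-u_{i-1},\,x_i-x_{i-1}\rangle^2}{\operatorname{dist}(x_i,\R u_{i-1})^2}\le\Bigl(\frac{220h}M\Bigr)^2.
\]
Sum this from the most recent reset, and use $r^2\le M/p$. For every $i\le Mp$,
\[
C_i\le0.06+Mp\Bigl(\frac{0.22\,r}M\Bigr)^2\le0.1084<\frac19.
\]
This proves the lemma.\qed

\end{document}
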